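# Gaps and tree sizes for the $k$-processor relaxations of the process move program polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each valid inequality given by Kerivin and Sirdey for the *process move program polytope* follows from the capacity of at most one processor. We determine how much can be gained from all the inequalities that follow from the capacities of at most $k$ processors. Consider unit interruption costs, $p\ge33$ processors and at most $n$ moves, where $n\ge348p$ and $k<p$, and let $\nu=(p-k)n/p$. The worst-case additive gap of these inequalities is $\Theta(\min\{p,\nu\})$. This order is attained by full-dimensional instances with two weights on which the bound is zero. On these instances, any branch-and-cut tree that uses such inequalities and branches on variables needs $2^{\Omega(\nu)}$ leaves to obtain a positive bound. For $k\ge1$, $2^{O(\min\{n,\nu\log\nu\})}$ leaves always suffice to prove optimality. Lastly, for every $p\ge4$, we give a unit-cost instance with $O(p^5)$ moves on which the bound is zero for $k=p-1$, while $\lfloor p/2\rfloor-1$ interruptions are needed. No instance needs more than $p$.

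## 1 Introduction

In the *process move programming problem* (*PMP problem*), a set $M$ of $n$ moves has to be carried out on a set $U$ of $p$ processors. Move $m$ takes a process of integer weight $w_m>0$ from its source $s_m$ to its target $t_m\ne s_m$. It is either *migrated*, for free, or *interrupted*, at a cost $c_m\ge0$. An interrupted process is stopped at the outset and restarted at the very end.

We write $S(u)$ and $T(u)$ for the sets of moves with source $u$ and with target $u$, and $K_u$ for the capacity initially unused on $u$. The initial and final states are assumed feasible, that is, $K_u\ge0$ and $K_u+w(S(u))-w(T(u))\ge0$. A *program* consists of a set $I$ of interrupted moves and an ordering of $M\setminus I$. At the *stage* where an initial segment $X$ of this ordering has been migrated, the residual capacity of $u$ is

$$r_u=K_u+w\big(S(u)\cap(I\cup X)\big)-w\big(T(u)\cap X\big).\tag{1}$$

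The program *respects* $u$ if $r_u\ge0$ at every stage, and is *admissible* if it respects every processor. Let $z$ be the least cost of an admissible program. Computing $z$ is strongly NP-hard [11].

The incidence vector of a program has $\delta_{mm}=1$ when $m$ is interrupted, $\delta_{mm'}=1$ when $m$ and $m'$ are both migrated and $m$ comes first, and zeros elsewhere. The convex hull of these vectors is the *partial linear ordering polytope* $P^n_{\rm PLO}$ [13]. The admissible programs span the *process move program polytope* $P^M_{\rm PMP}$, for which Kerivin and Sirdey [8] obtained several classes of facets. Some are inherited from $P^n_{\rm PLO}$, and the others are cover inequalities attached to one processor. The cover inequalities are used in a branch-and-cut algorithm [12], and [8] closes by proposing to add further classes to it.

The purpose of this paper is to measure how far this line of work can go. We allow all the inequalities whose validity follows from the capacities of at most $k$ processors, whatever their support, coefficients or separation complexity. The inequalities of [8] are covered by $k=1$. We show that ignoring a single processor can already reduce the bound to zero. For unit costs and in the range stated in the abstract, we determine the worst-case gap up to an absolute constant for every $k$. We also determine the logarithm of the worst-case tree size up to a factor $O(\log\nu)$.

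Intersecting the integer hulls of subsystems is the principle of Lagrangean decomposition [6] and of the $k$-row closures of [5]. For packing and covering programs, the one-row closure approximates the aggregation closure within a factor of two, whereas for general integer programs it can be arbitrarily weaker [3]. Here, each subsystem contains the whole of $P^n_{\rm PLO}$ and may contain all the processors but one. Tree sizes under variable branching are studied in general in [1]. We know of no earlier bound of either kind for the PMP problem.

Section 2 defines the relaxations and proves the upper bounds. It also shows that the cover formulation of [8] has linear programming value zero on *every* full-dimensional instance. Section 3 contains the main result, Proposition 4, followed by a second construction that comes within a factor of about two of the largest possible gap.

## 2 The $k$-processor relaxations

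For $V\subseteq U$, let $P_V$ be the convex hull of the incidence vectors of the programs that respect all the processors of $V$. For $0\le k\le p$, put

$$Q_k=\bigcap_{|V|=k}P_V,\qquad z_k=\min\Big\{\sum_{m\in M}c_m\delta_{mm}:\delta\in Q_k\Big\}.$$

Thus $P^n_{\rm PLO}=Q_0\supseteq Q_1\supseteq\dots\supseteq Q_p=P^M_{\rm PMP}$, and $z_p=z$.

A *$k$-tree* is a binary tree in which each inner node branches on $\delta_{mm'}=0$ or $\delta_{mm'}=1$, possibly with $m=m'$. The *bound* of a node is the least cost of a point of $Q_k$ satisfying the fixings that lead to it, or $+\infty$ if there is no such point. The bound of the tree is the least bound of a leaf.

Fixings define a face of $P_V$, which is spanned by the programs that respect $V$ and satisfy them. Cuts derived from $k$ processors that are valid only at the current node are therefore accounted for.

### 2.1 Basic properties

The clique, unicycle, bicycle and extended transitivity inequalities of [8] are valid for $Q_0$. The capacity inequality of a move $m$ is valid for $P_{\{t_m\}}$. The source and target cover inequalities have the form

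$$\sum_{m\in E}\delta_{mm_0}+\sum_{m\in F}\delta_{m_0m}\le(|E|+|F|-1)(1-\delta_{m_0m_0}),\tag{2}$$

where $m_0\notin E\cup F\ne\emptyset$. Their validity proofs [8, Propositions 11 and 12] use only the capacity of $s_{m_0}$ and of $t_{m_0}$, respectively. All these inequalities are thus valid for $Q_1$.

The formulation of [8, Lemma 2] consists of inequalities valid for $P^n_{\rm PLO}$ together with the cover inequalities. Under the full-dimension assumption made there for the facet results, its linear relaxation gives no information on $z$.

**Proposition 1** *If $P^M_{\rm PMP}$ is full-dimensional, then some point of $P^n_{\rm PLO}$ with zero diagonal satisfies all the source and target cover inequalities.*

*Proof.* Take $\delta_{mm}=0$, and $\delta_{mm'}=1/2$ for $m\ne m'$. This is the midpoint of an ordering of $M$ and its reverse. It satisfies (2) whenever $|E|+|F|\ge2$. If $|E|+|F|=1$, then (2) forces one variable to vanish on $P^M_{\rm PMP}$, contrary to full dimension. □

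The capacity inequalities may cut off this point, so $Q_1$ calls for another argument. Call two moves *interchangeable* if they have the same source, target and weight. Suppose $M$ is partitioned into *classes*, each made of interchangeable moves. A *word* is a sequence of classes in which each class $e$ occurs $|e|$ times. Assigning the moves of each class to its occurrences gives a program without interruption, whose residual capacities depend only on the word.

For classes $e\ne f$, let $N(e,f)$ count the pairs of positions at which $e$ occurs before $f$. Words with the same counts are called 2-binomially equivalent [10].

**Lemma 1** *Suppose that, for each set $Z$ of $p-k$ processors, there is a random word that always respects $U\setminus Z$. If none of the expectations of $N(e,f)-N(f,e)$ depends on $Z$, then $Q_k$ contains a convex combination of programs obtained from these words. In particular, $z_k=0$.*

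*Proof.* Assign the moves of each class to its occurrences uniformly at random. The expected incidence vector lies in $P_{U\setminus Z}$ and has zero diagonal. Its entry $\delta_{mm'}$ is $1/2$ for distinct moves of one class, and $\mathbb E[N(e,f)]/(|e||f|)$ for $m\in e$ and $m'\in f\ne e$. As $N(e,f)+N(f,e)=|e||f|$, this vector is the same for all $Z$. □

We shall also use the fact that $P^M_{\rm PMP}$ is full-dimensional if any two moves can be migrated in either order when all the others are interrupted [8, Proposition 1]. By (1), this holds when

$$w(S(u))\ge2\max_m w_m\quad\text{for all }u\in U.\tag{3}$$

### 2.2 Upper bounds

Let $\nu=(p-k)n/p$. The first bound below adapts the familiar argument that one spare slot per device prevents deadlock in data migration (see [7]).

**Proposition 2** *For unit costs, $z\le p$ and $z-z_k\le\nu$.*

*Proof.* Interrupt a heaviest move of each nonempty $T(u)$. Let $f_u$ be the value that $r_u$ takes once all the other moves are migrated. Feasibility of the final state gives $f_u\ge w_m$ for all $m\in T(u)$. If $Y\ne\emptyset$ is the set of moves still to be migrated, then

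$$r_u-f_u=w(T(u)\cap Y)-w(S(u)\cap Y).$$

These differences have a nonnegative sum over the targets of $Y$. One of these targets therefore has $r_u\ge f_u$ and can receive a move of $Y$. Repeating this step proves $z\le p$.

Now let $Z$ consist of $p-k$ processors with the smallest $|T(u)|$. They are the targets of at most $\nu$ moves. Since $Q_k\subseteq P_{U\setminus Z}$, some program of cost at most $z_k$ respects $U\setminus Z$. Interrupt, in addition, all the moves with a target in $Z$. This lowers no residual capacity and makes the program admissible. □

The same parameter controls the amount of branching needed to close the gap.

**Proposition 3** *Let $k\ge1$. For arbitrary costs, there is a $k$-tree of bound $z$ with at most $3\lfloor2\nu\rfloor!$ leaves, and there is one with $2^{O(n)}$ leaves.*

*Proof.* No tree has a bound larger than $z$, so it suffices to give every leaf a bound of at least $z$.

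Choose a set $Z$ of $p-k$ processors such that the set $Y$ of moves with an end in $Z$ has at most $2\nu$ elements. Branch on undetermined variables with both indices in $Y$ until the restriction of the program to $Y$ is known. There are $\sum_{j=0}^{|Y|}|Y|!/j!\le3|Y|!$ leaves. At each leaf it is determined, for every $u\in Z$, whether $u$ is respected. If some $u\in Z$ is not, the leaf contains no point of $P_{\{u\}}\supseteq Q_k$. Otherwise, all the points of $P_{U\setminus Z}$ at that leaf belong to $P^M_{\rm PMP}$.

For the second tree, first branch on all the $\delta_{mm}$, and stop if $c(I)\ge z$. Otherwise, maintain two sets $X$ and $Y$, initially $\emptyset$ and $M\setminus I$, with the following properties. The fixings force the ordering to begin with the moves of $X$, followed by those of $Y$. Moreover, after $X$, every ordering of $Y$ contains a migration that overloads its target.

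Using $O(|Y|)$ comparisons [2], split $Y$ into its first half $Y'$ and its second half $Y''$. One of $(X,Y')$ and $(X\cup Y',Y'')$ inherits both properties. When $Y=\{m\}$, the node contains no point of $P_{\{t_m\}}$. The total depth is $O(n)$. □

## 3 Instances attaining the bounds

We now show that the order of the gap in Proposition 2 is correct. The same instances show that Proposition 3 is nearly best possible.

**Proposition 4** *Let $p\ge33$, $n\ge348p$, $0\le k<p$ and $\nu=(p-k)n/p$. There is an instance with $p$ processors, at most $n$ moves, unit costs, two distinct weights and a full-dimensional polytope $P^M_{\rm PMP}$, for which*

*i) $z\ge\min\{p,\nu\}/900$,*

*ii) $z_k=0$,*

*iii) every $k$-tree with a positive bound has at least $2^{\nu/14000}$ leaves.*

For example, with $n=p^2$ and $k=p-1$, the worst-case gap is $\Theta(\sqrt n)$. With $n=348p$ and $k=\lfloor0.99p\rfloor$, it is $\Theta(n)$, and the worst-case tree has $2^{\Theta(n)}$ leaves. We have not tried to optimize the constants. The proof occupies Sections 3.1 to 3.4.

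### 3.1 The construction

Put

$$d=p-k,\qquad L=\Big\lfloor\frac n{87p}\Big\rfloor,\qquad W=128L,$$

$$q=\min\Big\{\Big\lfloor\frac{p-1}{32}\Big\rfloor,\Big\lfloor\frac{dL}4\Big\rfloor\Big\},\qquad \kappa=\min\Big\{q,\Big\lfloor\frac d2\Big\rfloor\Big\}.$$

Then $L\ge4$, $q\ge1$ and $dL\ge\nu/109$. Also, $q\ge\min\{p/64,dL/8\}$ and $q\ge d/64$. Consequently,

$$q\ge\frac{\min\{p,\nu\}}{900},\qquad(d-\kappa)L\ge2q,\qquad\frac{(\kappa+1)L}2\ge\frac{dL}{128}\ge\frac\nu{14000}.\tag{4}$$

Let $G$ be a 128-regular bipartite multigraph with sides $A$ and $B$ of size $16q$, in which any $q$ vertices of $A$ and any $q$ vertices of $B$ are joined by at least one edge. Such a graph exists by the usual counting argument. A union of 128 independent random perfect matchings misses a given pair of sets with probability at most $(15/16)^{128q}\le e^{-8q}$, and there are at most $(16e)^{2q}<e^{8q}$ pairs.

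One processor $h$ is the *hub*, and the others are *satellites*. We identify $A\cup B$ with $32q$ of the satellites. The moves are as follows.

- Each edge $ab$ of $G$, with $a\in A$, gives $L$ *light* moves of weight 1 from $a$ to $b$.
- Each satellite has $11L$ *up* moves to the hub and $11L$ *down* moves from the hub. These *heavy* moves have weight $W$.
- Each $b\in B$ has one more up move, and each $a\in A$ has one more down move.

Set $K_h=(13q+1)W$, $K_b=L-1$ for $b\in B$, and $K_v=0$ for the other satellites.

Each $a\in A$ sends $W$ light moves and each $b\in B$ receives $W$ of them. Hence $w(S(u))=w(T(u))$ for all $u$, and the final state is feasible. Condition (3) holds. The number of moves is

$$2048qL+22L(p-1)+32q\le87Lp\le n.$$

### 3.2 The integer optimum

A satellite exchanges capacity with the hub only in multiples of $W$, so the remainder is stuck on the satellite. Similar remainders appear as frozen tokens in weighted Petri nets [4]. Here, the expansion of $G$ forces many of them to be stuck at the same time.

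**Lemma 2** *Every admissible program interrupts at least $q$ moves.*

*Proof.* Suppose that an admissible program interrupts $i_1$ light and $i_2$ heavy moves, with $i_1+i_2<q$. At a given stage, let $x_a$ count the light moves from $a\in A$ that are interrupted or already migrated. Let $y_b$ count the light moves already migrated to $b\in B$. Put

$$\alpha=|\{a\in A:x_a=W\}|,\qquad\beta=|\{b\in B:y_b\ge L\}|.$$

The numbers $r_a-x_a$ and $r_b-(L-1-y_b)$ are multiples of $W$. Since $r_a\ge0$, the first is at least $-W$, and it is nonnegative when $x_a<W$. Since $r_b\ge0$, the second is nonnegative, and it is at least $W$ when $y_b\ge L$. Using $\sum_ax_a-\sum_by_b=i_1$, we obtain

$$\sum_{u\in U}r_u\ge i_1+16q(L-1)+W(\beta-\alpha).$$

By (1), the left-hand side equals $(13q+1)W+16q(L-1)+i_1+Wi_2$. Hence

$$\beta-\alpha\le13q+1+i_2.\tag{5}$$

Initially $\alpha\le i_1<q$, and finally $\alpha=16q$. Each migration raises $\alpha$ by at most one, so $\alpha=q$ at some stage. The $q$ vertices counted by $\alpha$ then have at least $15q+1$ neighbours in $B$. Each neighbour has received at least $L$ light moves, unless one of the light moves destined for it is interrupted. Thus $\beta\ge15q+1-i_1$, and (5) gives $i_1+i_2\ge q$, a contradiction. □

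### 3.3 Points of cost zero

To prepare for branching, we construct points of $Q_k$ in which some moves have prescribed positions. A *piece* is either a single light move, or an up move followed by a down move of the same satellite. It is *owned* by the target of the light move in the first case, and by that satellite in the second.

A *frame* consists of a set $C$ of *closed* satellites and of three disjoint sequences of moves $\pi,\varphi,\omega$, subject to the following conditions. Satellites outside $C$ are *open*, and moves outside the three sequences are *free*.

i) The sequence $\pi$ consists of one up move of each processor of $B\cap C$, and $\omega$ consists of one down move of each processor of $A\cap C$.

ii) The sequence $\varphi$ is a concatenation of pieces.

iii) An open satellite owns fewer than $L$ of these pieces, and a closed satellite has no free heavy move.

The *empty frame* has $C=\emptyset$ and three empty sequences. A program *follows* a frame if it interrupts nothing, begins with $\pi\varphi$ and ends with $\omega$.

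In the next proof, the ignored processors cover a shortage of capacity at the hub during one part of the program, and hold spare capacity during another. The two effects cancel in every coordinate of $\delta$.

**Lemma 3** *For every frame with $|C|\le\kappa$, some convex combination of programs following the frame belongs to $Q_k$.*

*Proof.* An open satellite has at least $10L$ free up moves and at least $10L$ free down moves. Form from them $L$ disjoint *units*, each with ten up moves and ten down moves. Group the other free heavy moves of the satellite into pieces. This leaves one up move if the satellite is in $B$, one down move if it is in $A$, and nothing otherwise. Call these leftover moves, and those of $\pi$ and $\omega$, *surplus* moves. Let $\rho$ be the concatenation of all the pieces just formed.

Split $A$ into $A_1,A_2$ and $B$ into $B_1,B_2$, all of size $8q$. Let $O_j$ list the surplus moves of the open processors of $B_j$. Let $J_j$ list the free light moves with source in $A_j$, followed by the surplus moves of the open processors of $A_j$.

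We apply Lemma 1. Each unit gives two classes, written $\uparrow$ and $\downarrow$, and every other move is a class by itself.

Let $Z$ be a set of $d$ processors. If $h\in Z$, declare all the units *idle*. Otherwise, $Z$ contains at least $d-\kappa$ open satellites, which by (4) have at least $2q$ units. Declare exactly $2q$ of these units *active*, and all other units idle. Each unit is spread over five slots as follows.

| slot $g$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| idle | ↑↓↑↓ | ↑↓↑↓ | ↑↓↑↓ | ↑↓↑↓ | ↑↓↑↓ |
| active | ↑↑↑↓ | ↓↓↓↓ | ↑↑↓↓ | ↑↑↑↑ | ↑↓↓↓ |

Choose $(j,j')$ to be $(1,2)$ or $(2,1)$ with equal probabilities. Let $\Gamma_g$ concatenate the slot-$g$ entries of all the units, in a fixed order of the units if $j=1$ and in the reverse order if $j=2$. Our random word is

$$\pi\,\varphi\,\rho\;\Gamma_0\,O_j\,\Gamma_1\,O_{j'}\,\Gamma_2\,J_j\,\Gamma_3\,J_{j'}\,\Gamma_4\;\omega.\tag{6}$$

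*The satellites outside $Z$ are respected.* Their units are idle. Their heavy moves other than surplus moves thus occur in consecutive pairs $\uparrow\downarrow$, which cannot cause an overload. A processor $b\in B$ receives at most $L-1=K_b$ light moves before its surplus move, which then frees enough capacity for all of them. A processor $a\in A$ sends all its $W$ light moves before receiving its surplus move.

*The hub is respected if $h\notin Z$.* Define the *level* of a set of heavy moves as the number of its up moves performed so far minus the number of its down moves performed so far. We must show that the total level never exceeds $13q+1$. The level of an active unit after the successive slots is $2,-2,-2,2,0$. It never exceeds 3, and it does not exceed 0 during slot 2.

Up to the end of $\Gamma_1$, the surplus moves have level at most $8q+\kappa\le9q$. From the start of $\Gamma_3$ onwards, their level is at most $16q-(8q-\kappa)\le9q$. Units and pieces are executed one at a time, so the other heavy moves have level at most $2\cdot2q+1$. The total in these two periods is at most $13q+1$.

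Between these periods, the surplus moves have level at most $16q$, and the other heavy moves have level at most $-2\cdot2q+2$. The total is at most $12q+2\le13q+1$.

*The expected counts do not depend on $Z$.* Only pairs involving a class $e$ of a unit need checking. Such a class has

$$e_g=2+\varepsilon_e\lambda_g$$

occurrences in slot $g$, where $\lambda=(1,-2,0,2,-1)$. Here $\varepsilon_e$ is $0$ for an idle unit, $1$ for the up class of an active unit, and $-1$ for its down class.

The moves of $\pi\varphi\rho$ precede all the occurrences of $e$, and those of $\omega$ follow them. A move of $O_1$ or $O_2$ is preceded by $2+\varepsilon_e$ or $4-\varepsilon_e$ occurrences, with equal probabilities. A move of $J_1$ or $J_2$ is preceded by $6-\varepsilon_e$ or $8+\varepsilon_e$ occurrences, again with equal probabilities. The means are always 3 and 7.

Now let $f\ne e$ be another class of some unit. Pairs of occurrences in different slots contribute to $N(e,f)-N(f,e)$ the amount

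$$\sum_{g<g'}(e_gf_{g'}-f_ge_{g'})=2(\varepsilon_e-\varepsilon_f)\sum_{g=0}^4(4-2g)\lambda_g=0.$$

If $e$ and $f$ belong to different units, pairs in a common slot contribute zero in expectation, because the order of the units is reversed with probability $1/2$. If they are the up and down classes of one unit, these pairs contribute $5\cdot2=10$ when it is idle and $3+0+4+0+3=10$ when it is active.

Lemma 1 therefore applies, and all the programs obtained from (6) follow the frame. □

### 3.4 Branching

We complete the proof with a random walk in the tree, in the manner of the Prover–Delayer game [9].

*Proof of Proposition 4.* Part i) follows from Lemma 2 and (4). Part ii) is Lemma 3 applied to the empty frame.

For iii), walk down a $k$-tree from its root, starting with the empty frame. We maintain a frame such that every program following it satisfies the fixings met so far. We also ensure that an off-diagonal fixing involves a free move only if its other move is in $\pi$ or $\omega$.

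Suppose that the current node branches on $\delta_{mm'}$. If $m=m'$, take the branch $\delta_{mm}=0$. If neither move is free, or if one of them is in $\pi$ or $\omega$, the frame determines their order, and we take the corresponding branch.

In the remaining case, at least one of $m,m'$ is free, and the other is free or in $\varphi$. Put each free one in a new piece of its own. For a heavy move, use a free partner outside $\{m,m'\}$. Distinct partners are available, because the satellite is open and has at least $10L$ free moves in each direction. The moves $m$ and $m'$ now lie in different pieces, at least one of which is new. Either order of $m$ and $m'$ can thus be obtained by inserting the new pieces into $\varphi$, without splitting or reordering the old ones. Toss a fair coin to choose the order, insert the pieces, and take the corresponding branch.

Then close every open satellite that now owns at least $L$ pieces. If it is in $B$, append one of its free up moves to $\pi$. If it is in $A$, prepend one of its free down moves to $\omega$. In all cases, append its remaining free heavy moves to $\varphi$, in pieces.

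The result is a frame, and the earlier fixings still hold. Indeed, moves that were already placed keep their relative order, and each newly placed move stays after the old $\pi$ and before the old $\omega$.

If the walk reaches a leaf with $|C|\le\kappa$, Lemma 3 shows that this leaf has bound zero. In a tree with a positive bound, every walk therefore closes at least $\kappa+1$ satellites. A satellite is closed only after it has acquired $L$ pieces through tosses, and each toss creates at most two pieces. Every walk thus makes at least $(\kappa+1)L/2$ tosses.

Make all choices other than the tosses by a fixed rule. Distinct sequences of outcomes then lead to distinct leaves, so each leaf is reached with probability at most $2^{-(\kappa+1)L/2}$. Part iii) follows from (4). □

### 3.5 A ring with a larger gap

With more moves, a different construction works from four processors on. It comes within a factor of about two of the bound $z\le p$. The notation of Sections 3.1 to 3.4 is no longer in force.

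**Proposition 5** *For every $p\ge4$, there is an instance with $p$ processors, $O(p^5)$ moves, unit costs, two distinct weights and a full-dimensional polytope, for which $z_{p-1}=0$ and $z\ge\lfloor p/2\rfloor-1$.*

*Proof.* Put

$$q=\lfloor p/2\rfloor,\qquad H=\{1,3,\dots,2q-1\},\qquad R=100q^2p(p-1),\qquad W=R+10q.$$

The processors are $1,\dots,p$, with indices taken modulo $p$. Class $e_j$ consists of moves from $j+1$ to $j$. It has $W-1$ moves of weight $W+1$ if $j\in H$, and $W$ moves of weight $W$ otherwise. For $j\in H$, set $K_j=R+2q$ and $K_{j+1}=2q$. If $p$ is odd, set $K_p=0$. Finally, add $2W$ to $K_1$. Condition (3) holds.

At a given stage, let $x_j$ and $i_j$ count the migrated and the interrupted moves of $e_j$, and let $X_j=x_j+i_j$. Put $y_j=X_{j-1}-x_j$ for $j\ne1$, and $y_1=X_p-x_1+2$. Then $\sum_jy_j=|I|+2$. For $j\in H$, we have

$$r_j=Wy_j+R+2q-x_j,\qquad r_{j+1}=Wy_{j+1}+2q+X_j.$$

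Since $X_j<W$, the capacity constraints of these two processors read

$$y_j\ge\begin{cases}0&\text{if }x_j\le R+2q,\\1&\text{otherwise,}\end{cases}\qquad\quad y_{j+1}\ge\begin{cases}0&\text{if }X_j<R+8q,\\-1&\text{otherwise.}\end{cases}\tag{7}$$

For odd $p$, the remaining constraint is $y_p\ge0$. The final state satisfies all these constraints.

*The integer optimum.* Suppose that an admissible program has $|I|\le q-2$, so that $\sum_jy_j\le q$. By (7), at most $q$ of the $y_j$ are negative, and none is below $-1$. Every partial sum of them therefore lies in $[-q,2q]$. From

$$X_1-X_j=\sum_{v=2}^j(y_v-i_v)$$

we obtain $|X_1-X_j|\le2q$ at every stage.

Consider the stage just after the migration that brings $X_1$ to $R+5q$. For all $j$, we then have $x_j>R+2q$ and $X_j<R+8q$. So $y_j\ge1$ on $H$, and $y_j\ge0$ elsewhere. Moreover, this migration has just raised $y_2$ from a nonnegative value, so $y_2\ge1$. Hence $\sum_jy_j\ge q+1$, a contradiction.

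*A point of cost zero.* For $1\le a\le b\le p+1$, write $[a,b)$ for the sequence $e_ae_{a+1}\cdots e_{b-1}$, which is empty if $a=b$. It carries one unit of $y$ from $a$ to $b$. Only $y_a$ ever falls below its previous value while it is performed. For each processor $u$, let

$$E_u=[u,p+1)^q\;\prod_{j\in H}[1,j)\;\;[1,p+1)^{8q}\;\prod_{j\in H}[j+1,p+1)\;\;[1,u)^q.$$

This contains $e_j$ exactly $10q-1$ times if $j\in H$, and $10q$ times otherwise.

For $1\le a<b\le p$, a *switch* is the sequence

$$[1,a)\,[1,b)\;e_ae_b\;[a+1,p+1)\,[b+1,p+1).$$

It is *flipped* if its central factor is replaced by $e_be_a$. In either form it contains each class twice. Started from $y=(2,0,\dots,0)$, it keeps $y$ nonnegative and returns to that vector. Flipping lowers $N(e_a,e_b)$ by one and affects no other pair of classes.

Let $D_u$ consist of $100q^2$ switches for each pair $a<b$, in an order independent of $u$. Flip as many of those for $(a,b)$ as there are pairs of positions in $E_u$ with $e_a$ before $e_b$. This number is at most $(10q)^2$. Each class occurs $R$ times in $D_u$. Thus $D_uE_u$ is a word, and its counts $N(e_a,e_b)$ do not depend on $u$.

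It remains to check that this word respects every $v\ne u$. Statements about $y_1$ below are needed only when $u\ne1$.

During $D_u$ and the first two factors of $E_u$, we have $x_j\le R+2q$ for all $j$, and $y_v\ge0$ for all $v\ne u$. After these factors, $y_j\ge1$ on $H\setminus\{u\}$ and $y_1=3$. The third factor keeps $y_1\ge2$ and lowers no other coordinate. At its end, $x_j\ge R+8q$ for all $j$. The fourth factor lowers each $y_{j+1}$ with $j\in H$ by one, as (7) now permits, and raises $y_1$ by $q$. The last factor brings $y_1$ back to 3 and lowers no other coordinate.

Lemma 1 with $Z=\{u\}$ gives $z_{p-1}=0$. □

## 4 Conclusion

We have determined the worst-case strength of the inequalities for $P^M_{\rm PMP}$ that are derived from at most $k$ processors. For unit costs, $p\ge33$ and $n\ge348p$, they leave a gap of order $\min\{p,(p-k)n/p\}$. On the same instances, variable branching needs a tree exponential in $(p-k)n/p$ to obtain any positive bound. In particular, the extension of the branch-and-cut algorithm proposed in [8] cannot give a positive root bound on these instances. Neither can any other class of inequalities that disregards even one processor, when $k=p-1$.

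These are worst-case statements, and they do not contradict the computational results of [12]. They do not cover cuts that combine all the capacities, such as general Chvátal–Gomory cuts, nor formulations with additional variables.

Two quantitative questions remain. With no limit on the number of moves, the largest unit-cost value of $z-z_{p-1}$ lies between $\lfloor p/2\rfloor-1$ and $p$. The exponents in Propositions 3 and 4 agree up to a constant when $p-k=\Omega(p)$, and may otherwise differ by a factor $O(\log\nu)$. It would be interesting to close both intervals.
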